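\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rank}{rank}

\title{Tight Hardness for Noiseless Robust and Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long sparse regression and robust regression take when a perfect fit exists. The first problem asks for $k$ of $d$ columns that span a target vector. The second asks for $k$ of $n$ linear equations whose removal leaves a consistent system. Exhaustive search tries $\binom dk$ and $\binom nk$ sets, respectively. Lower bounds from $k$-SUM, together with the meet-in-the-middle algorithms of Price, Silwal and Zhou, suggested that the true cost is the square root of these numbers.

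We show instead that exhaustive search has the optimal exponent, assuming that Max-SAT with $N$ variables and $N^{4/3-\Omega(1)}$ clauses cannot be solved in time $(2-\eps)^N$. The result holds at every sparsity from $\log^2 d$ to a constant fraction of $d$. It rules out every multiplicative approximation, and for sparse regression it even rules out reaching residual below $0.99\|b\|_2$. The same bound follows for exact sparse PCA. Our reduction makes the unknown real coefficients carry out a computation, in which each multiplication processes many clauses at once.
\end{abstract}

\section{Introduction}
Given a matrix $A\in\R^{n\times d}$ and a vector $b\in\R^n$, sparse regression fits $b$ using only $k$ columns of $A$, and robust regression fits $b$ after discarding $k$ rows. Once the columns or rows are chosen, what remains is least squares. Both problems can therefore be solved by trying every set of size $k$.

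The case where the optimal loss is zero looks much easier than this. If $Ax=b$, we can split $x$ into two halves and search for a collision $Ax_1=b-Ax_2$. For binary $x$ this takes about $d^{k/2}$ steps. Price, Silwal and Zhou~\cite{PSZ22} proposed handling real coefficients with nets and nearest neighbor search. They stated running times close to $d^{k/2}$ and $n^{k/2}$ for the two problems, with small additive error and no condition on $A$. This matches the lower bound known from $k$-SUM~\cite{HIM18}.

We show that real coefficients make the problems harder than this picture suggests. They can pass the result of one multiplication on to the next, and this is enough to evaluate a Boolean formula on the assignment encoded by the support.

\subsection{Our Results}
We consider the following decision problems, with integer input.

\begin{problem}[Noiseless Sparse Regression]\label{prob:sparse}
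Given $A\in\Z^{n\times d}$, $b\in\Z^n$ and $k$, decide whether $Ax=b$ for some $x\in\R^d$ with $\|x\|_0\le k$.
\end{problem}

\begin{problem}[Noiseless Robust Regression]\label{prob:robust}
Given $A\in\Z^{n\times d}$, $b\in\Z^n$ and $k$, decide whether $\|Ax-b\|_0\le k$ for some $x\in\R^d$.
\end{problem}

A lower bound for these problems applies to every multiplicative approximation of every loss that vanishes only at zero. We reduce from Max-SAT, the problem of computing the least number $\val(\phi)$ of clauses of a CNF formula $\phi$ that an assignment can violate.

\begin{hypothesis}\label{hyp}
For every $\eps>0$ there is a $\gamma\in(0,1/3)$ such that no randomized algorithm solves Max-SAT with $N$ variables and $N^{1+\gamma}$ clauses, of unrestricted width, in time $O(2^{(1-\eps)N})$.
\end{hypothesis}

The hypothesis is implied by the same statement for CNF-SAT. We discuss its status in Section~\ref{sec:prior}.

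Call a function $k(\cdot)$ \emph{admissible} if it is nondecreasing and computable in polynomial time, $k(t+1)-k(t)=O(1)$, $k(t)=\Omega(\log^2t)$, and $k(t)/t$ tends to a limit less than $1$. Examples are $\lceil\log^2t\rceil$, $\lceil\sqrt t\rceil$ and $\lceil t/2\rceil$. Algorithms may be randomized, and $O^*$ hides factors polynomial in the input length.

\begin{theorem}\label{thm:sparse}
Assume Hypothesis~\ref{hyp}. Let $k=k(d)$ be admissible and let $\eps>0$. Then Problem~\ref{prob:sparse} cannot be solved in time $O^*\big(\binom dk^{1-\eps}\big)$, even when $A$ has $k+1$ rows. With $k+2$ rows and $b\ne0$, this time does not suffice to distinguish between:
\begin{itemize}
\item a \textbf{YES} instance: $Ax=b$ for some $k$-sparse $x$;
\item a \textbf{NO} instance: $\|Ax-b\|_2\ge0.99\|b\|_2$ for every $k$-sparse $x$.
\end{itemize}
\end{theorem}

Thus, even when a perfect fit exists, improving on $x=0$ by more than one percent costs essentially as much as exhaustive search.

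\begin{theorem}\label{thm:robust}
Assume Hypothesis~\ref{hyp}. Let $k=k(n)$ be admissible and let $\eps>0$. Then Problem~\ref{prob:robust} cannot be solved in time $O^*\big(\binom nk^{1-\eps}\big)$. If $k=o(\sqrt n)$, this time does not suffice to distinguish whether the least residual norm after ignoring $k$ rows is $0$ or at least $0.97\|b\|_2$.
\end{theorem}

For $k=n^{o(1)}$ these bounds are $d^{k-o(k)}$ and $n^{k-o(k)}$. At the other end of the range, best subset selection with $d/2$ features needs time $2^{d-o(d)}$, and least trimmed squares with $n/2$ outliers needs time $2^{n-o(n)}$. The third problem studied in~\cite{PSZ22} inherits the bound.

\begin{theorem}\label{thm:pca}
Assume Hypothesis~\ref{hyp}. Let $k=k(n)$ be admissible and let $\eps>0$. Given a positive semidefinite $\Sigma\in\Z^{n\times n}$ and $\mu\in\Z$, one cannot decide in time $O^*\big(\binom nk^{1-\eps}\big)$ whether $v^T\Sigma v>\mu$ for some $k$-sparse unit vector $v$.
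\end{theorem}

\paragraph{Consequence for meet-in-the-middle algorithms.}
Under Hypothesis~\ref{hyp}, no algorithm achieves the guarantees stated in~\cite{PSZ22} for real-valued sparse and robust regression. With additive error $\|b\|_2/2$, our reduction would turn either guarantee into a $2^{0.51N}$-time algorithm for Max-SAT at the above densities.

The conflict comes from a gap in their analysis. It counts the points in a net of a ball of radius $\|b\|_2$, while correctness requires a net point near $Ax_1$. The two halves of a solution can be far longer than $b$, as the columns $(M,1)^T$ and $(-M,0)^T$ with $b=(0,1)^T$ show. Their argument applies if $\|b\|_2$ is replaced by a bound on the norms of the halves, and their algorithm for finite alphabets is unaffected.

\paragraph{Idea of the reduction.}
A tight reduction must use the support almost entirely to encode the $N$ variables, so it cannot spend columns on clauses. We do the checking in the coefficients. A Vandermonde system lets a group of columns multiply an incoming number by a sum of integers attached to the selected columns. By the Chinese remainder theorem, one such multiplication advances the evaluation of every clause that meets the group. We connect the groups in a shallow network.

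The network ends in one integer whose residues reveal the number of violated clauses. A real equation cannot read residues. However, this integer has only $o(N)$ bits, so we can try all of its values. A further prime prevents a solution from moving part of its support from one group to another.

\paragraph{Scope.}
The results are conditional, and they need $k$ to grow with the input. They concern algorithms that respect the budget $k$ exactly. Our matrices contain small dependent sets of columns, so we do not obtain a lower bound for testing general position.

\subsection{Prior Works}\label{sec:prior}
\paragraph{Robust regression.}
The problem is NP-hard and hard to approximate~\cite{AK98,Ber06,PSZ22}. Its dependence on the dimension has been related to affine degeneracy testing~\cite{EHM06}. For the dependence on $k$, Price, Silwal and Zhou proved a bound of about $n^{k/2}$ for exact optimization with nonzero loss, under the minimum-weight $k$-clique conjecture. They also left open whether hardness passes from sparse to robust regression. Section~\ref{sec:robust} gives such reductions for noiseless instances.

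\paragraph{Sparse regression.}
NP-hardness is due to Natarajan~\cite{Nat95}, and bicriteria hardness appears in~\cite{AK98,FKT15}. Gupte and Vaikuntanathan~\cite{GV21} showed that exhaustive search is optimal under assumptions on weighted cliques or closest lattice vectors. Those reductions compare two nearby positive values of the loss, so they do not cover noiseless instances or constant-factor approximation.

For these cases Har-Peled, Indyk and Mahabadi~\cite{HIM18} obtained exponent about $k/2$ from $k$-SUM. They obtained exponent $k-1$ from the affine degeneracy conjecture; see also~\cite{CO20}. That conjecture already asserts that finding a linear dependence takes essentially exhaustive search. To our knowledge, no reduction from a combinatorial problem had passed $k/2$.

\paragraph{Satisfiability.}
With $m$ clauses, the standard algorithms take time $2^{N-N/O(\log(m/N))}$ for CNF-SAT~\cite{Sch05,CIP06} and $2^{N-N/\widetilde O((m/N)^{1/3})}$ for Max-SAT~\cite{ACW16}. Both are $2^{N-o(N)}$ at $m=N^{1+\gamma}$.

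Several related assumptions fell in 2026. These include the minimum-weight $k$-clique conjecture used in~\cite{GV21,PSZ22} and the Max-3-SAT hypothesis~\cite{AV26,Fis26,Rec26}. Subexponential algorithms for constant-width SAT have also been reported; see the introduction of~\cite{Unp26}. This is why we allow wide clauses and polynomial density. The usual conversion of such formulas to constant width adds at least one variable per wide clause, far more than those algorithms can absorb. To our knowledge Hypothesis~\ref{hyp} is open. It is a stronger assumption than its analogue for formulas of arbitrary polynomial size.

\paragraph{Techniques.}
Listing partial assignments as columns follows P\u{a}tra\c{s}cu and Williams~\cite{PW10}. Packing Boolean products by Chinese remaindering and enumerating the resulting integer is due to Williams~\cite{Wil18}, who used it for inner products of two vectors. It was developed further in~\cite{Che20,SXY26}. Encoding sums by Vandermonde matrices goes back to~\cite{Kha95,Eri99}, and expressing branching programs by linear algebra to Valiant~\cite{Val79}. The new steps here are to chain such multiplications inside a sparse linear system without enlarging the search space, and to enforce the intended shape of the support.

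\section{Computing with Sparse Linear Systems}
This section shows that a sparse linear system can test whether a certain kind of arithmetic network attains a given output. Logarithms are in base $2$.

Let $K,r\ge2$. Let $V$ be a set of \emph{items}, partitioned into \emph{groups} $V_1,\ldots,V_K$ of size $g\ge r$. Group $j$ has a \emph{level} $\lambda(j)\in[R]$. For $S\subseteq V$ write $S_j=S\cap V_j$. We call $S$ \emph{balanced} if $|S_j|=r$ for all $j$.

\begin{definition}[Network]
A network consists of the following nonnegative integer weights:
\begin{itemize}
\item $\theta_i$ for each item $i$, distinct within each group;
\item $a_j,\beta_j,\omega_j$ for each group $j$;
\item $c_{lj}$ for each pair of groups, with $c_{lj}=0$ unless $\lambda(l)<\lambda(j)$.
\end{itemize}
Let $e_1(S_j)$ and $e_2(S_j)$ be the first two elementary symmetric polynomials in $(\theta_i)_{i\in S_j}$. For balanced $S$ define, in order of level,
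\begin{equation}\label{eq:net}
u_j=\beta_j+\sum_lc_{lj}v_l,\qquad v_j=\big(a_j+e_1(S_j)\big)u_j+e_2(S_j),
\end{equation}
and let $\out(S)=\sum_j\omega_jv_j$.
\end{definition}

\subsection{A Linear System for a Network}
There is one real unknown $x_i$ for each item. Define the linear forms
\[m_{j,t}=\sum_{i\in V_j}x_i\theta_i^t,\qquad u_j=m_{j,r-1},\qquad v_j=m_{j,r}+a_jm_{j,r-1}.\]
For an integer $\tau$, let $\mathcal S_\tau$ be the following system of $Kr+1$ equations:
\begin{align}
m_{j,0}=\cdots=m_{j,r-3}=0,\quad m_{j,r-2}&=-1&&(j\in[K]),\label{eq:mom}\\
u_j-\sum_lc_{lj}v_l&=\beta_j&&(j\in[K]),\label{eq:wire}\\
\sum_j\omega_jv_j&=\tau.\label{eq:sink}
\end{align}

\begin{lemma}\label{lem:mult}
Suppose $x$ satisfies \eqref{eq:mom} for group $j$, and $S_j\subseteq V_j$ contains the support of $x$ in that group.
\begin{enumerate}
\item We have $|S_j|\ge r-1$.
\item If $|S_j|\le r$, then $v_j=(a_j+e_1(S_j))u_j+e_2(S_j)$.
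\item If $|S_j|=r-1$, then also $u_j=-e_1(S_j)$.
\end{enumerate}
Conversely, any $r$ items of the group support a solution of \eqref{eq:mom} with any prescribed value of $u_j$.
\end{lemma}
\begin{proof}
For $t\ge|S_j|$, the polynomial $P(Y)=Y^{t-|S_j|}\prod_{i\in S_j}(Y-\theta_i)$ satisfies $\sum_{i\in V_j}x_iP(\theta_i)=0$. Expanding gives
\[m_{j,t}-e_1(S_j)m_{j,t-1}+e_2(S_j)m_{j,t-2}-\cdots=0.\]
If $|S_j|\le r-2$, then $t=r-2$ gives $-1=0$. Taking $t=r$ gives the second claim, and $t=r-1$ gives the third. The converse holds because an $r\times r$ Vandermonde matrix with distinct nodes is invertible.
\end{proof}

So a solution with balanced support $S$ obeys \eqref{eq:net}, and \eqref{eq:sink} then says $\out(S)=\tau$.

\subsection{Excluding Unbalanced Supports}
A $Kr$-sparse solution might use $r-1$ items in some groups and spend the savings in others. A group with more than $r$ items can give $v_j$ any value. We exclude these solutions by working modulo a prime that divides every $\theta_i$. Modulo this prime it no longer matters which items are selected, so there are only $3^K$ cases to exclude, and a prime of $O(K)$ bits is enough.

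\begin{lemma}\label{lem:guard}
Given the levels, one can find in expected time $2^{O(K)}$ a prime $p=2^{O(K)}$ and residues $\bar c_{lj},\bar\omega_j,\bar\beta_j,\bar\tau\in\F_p$ with the following property. Call a network \emph{guarded} if
\[\theta_i\equiv0,\quad a_j\equiv1,\quad c_{lj}\equiv\bar c_{lj},\quad\omega_j\equiv\bar\omega_j,\quad\beta_j\equiv\bar\beta_j\pmod p.\]
For every guarded network:
\begin{enumerate}
\item $\out(S)\equiv\bar\tau\pmod p$ for every balanced $S$;
\item if $\tau\equiv\bar\tau\pmod p$, then every $Kr$-sparse real solution of $\mathcal S_\tau$ has balanced support.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a prime $p$ between $16^K$ and $2\cdot16^K$. For now, regard the $\omega_j$, the $c_{lj}$ with $\lambda(l)<\lambda(j)$, and $z=(z_1,\ldots,z_K)$ as indeterminates over $\F_p$. Let $M$ be the matrix with rows $[K]\cup\{*\}$ and columns $[K]$ defined by
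\[(Mz)_j=z_j-\sum_lc_{lj}z_l,\qquad(Mz)_*=\sum_j\omega_jz_j.\]
When the groups are ordered by level, the first $K$ rows form a triangular matrix with unit diagonal.

\emph{A rank computation.} Fix a partition $[K]=I\cup J\cup F$ with $J\ne\emptyset$ and $|F|\le|J|$. Let $M'$ be $M$ without the rows in $F$, and let $M''$ be $M'$ without the columns in $J$. Let $\rho$ be the largest number of nonzero entries of $M''$ in distinct rows and columns. Over any field, a matrix that vanishes wherever $M''$ does has rank at most $\rho$. We claim that over the field of rational functions,
\begin{equation}\label{eq:rank}
\rank[\,M''\mid M'z\,]=\rho+1.
\end{equation}

First, $\rank M''=\rho$. Each row has at most one nonzero constant entry, so multiplying each row by a fresh indeterminate makes the nonzero entries algebraically independent. No terms in a minor can then cancel, as in~\cite{Edm67}.

Second, $\rank M'>|I|+|F|\ge\rho$. The submatrix on the rows and columns $I\cup J$ has determinant $1$, which settles the case $F=\emptyset$. If $f\in F$, adjoin the row $*$ and the column $f$. The coefficient of $\omega_f$ in the new determinant is $\pm1$, so $\rank M'\ge|I|+|J|+1$.

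Hence some column of $M'$ lies outside the column span of $M''$. So does the generic combination $M'z$, which proves \eqref{eq:rank}.

\emph{The residues.} Equation \eqref{eq:rank} is witnessed by a nonzero minor of degree at most $K+2$. Substitute uniformly random values $\bar c,\bar\omega,\bar z$ from $\F_p$ for the indeterminates. By the Schwartz--Zippel lemma, \eqref{eq:rank} remains true for all the partitions except with probability $3^K(K+2)/p<1/2$. We check this by bipartite matching and Gaussian elimination, and repeat until it holds. Then we set $(\bar\beta,\bar\tau)=M(\bar c,\bar\omega)\bar z$.

For a balanced $S$, equation \eqref{eq:net} gives $v_j\equiv u_j$ modulo $p$. By induction on the level, $v_j\equiv\bar z_j$. Thus $\out(S)\equiv\bar\tau$, which is the first claim.

\emph{Soundness.} Suppose $x$ is a $Kr$-sparse solution whose support $S$ is not balanced. Let $J$, $I$ and $F$ be the sets of groups with $|S_j|=r-1$, $|S_j|=r$ and $|S_j|>r$, respectively. They partition $[K]$ by Lemma~\ref{lem:mult}. Since $|S|\le Kr$, we have $|F|\le|J|$ and $J\ne\emptyset$.

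For $j\in J$, Lemma~\ref{lem:mult} shows that $u_j$ and $v_j$ are integers divisible by $p$. For $j\in I$, it gives $v_j=\mu_ju_j+\nu_j$ with integers $\mu_j\equiv1$ and $\nu_j\equiv0$. Therefore
\begin{align*}
v_j-\mu_j\sum_lc_{lj}v_l&=\mu_j\beta_j+\nu_j&&(j\in I),\\
-\sum_lc_{lj}v_l&=\beta_j-u_j&&(j\in J),\\
\sum_l\omega_lv_l&=\tau.
\end{align*}
Move the terms with $l\in J$ to the right. The result is an integer linear system satisfied by the real numbers $(v_l)_{l\in I\cup F}$. Its coefficient matrix vanishes wherever $M''$ does, so it has rank at most $\rho$. Its augmented matrix reduces modulo $p$ to the matrix in \eqref{eq:rank} at the chosen values, so it has rank at least $\rho+1$ over $\R$. Such a system has no real solution, a contradiction.
\end{proof}

\begin{corollary}\label{cor:outputs}
Consider a guarded network with all weights at most $W$, and let $T=(3Kr^2W^2)^{R+1}$. The outputs of balanced sets are exactly the integers $\tau\in[0,T]$ with $\tau\equiv\bar\tau\pmod p$ for which $\mathcal S_\tau$ has a $Kr$-sparse solution.
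\end{corollary}
\begin{proof}
Let $Z_t$ be one plus the largest $v_j$ in \eqref{eq:net} on levels up to $t$, with $Z_0=1$. On level $t$ we have $u_j\le KWZ_{t-1}$, and so
\[1+v_j\le1+(r+1)KW^2Z_{t-1}+r^2W^2\le3Kr^2W^2Z_{t-1}.\]
Thus $0\le\out(S)\le KWZ_R\le T$. The congruence is the first part of Lemma~\ref{lem:guard}. Prescribing the values $u_j$ from \eqref{eq:net} in Lemma~\ref{lem:mult} gives a solution of $\mathcal S_{\out(S)}$ supported in $S$. Conversely, a sparse solution for an eligible $\tau$ has balanced support $S$ by Lemma~\ref{lem:guard}, and then $\out(S)=\tau$ by Lemma~\ref{lem:mult}.
\end{proof}

\section{Fine-Grained Hardness for Sparse Regression}

\subsection{Packing Many Products into One Network}
Suppose that each group is further partitioned into \emph{blocks}. Call $S$ \emph{proper} if it meets every block at most once. A \emph{factor} on group $j$ is a function of one of two kinds:
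\begin{itemize}
\item $|S\cap Q|$, where $Q$ is a subset of one block of $V_j$;
\item $1-|S\cap\{i\}|$, where $i\in V_j$.
\end{itemize}
A \emph{term} is a product of between $1$ and $w$ factors on groups of distinct levels. On proper sets every term is $0$ or $1$.

\begin{lemma}\label{lem:pack}
Let $E(S)$ be a sum of terms. Suppose each group has at most $\Lambda$ blocks and occurs in at most $\Lambda$ terms. Given the residues of Lemma~\ref{lem:guard}, one can construct in polynomial time a guarded network whose largest weight $W$ satisfies
\[\log W=O\big(K+w\Lambda\log(Krw\Lambda)+\log g\big).\]
For balanced $S$, one can determine from $\out(S)$ in polynomial time whether $S$ is proper and, if it is, the value $E(S)$.
\end{lemma}
\begin{proof}
Each term shares a group with fewer than $w\Lambda$ others. We can therefore divide the terms greedily into $w\Lambda$ classes, so that terms in one class use disjoint sets of groups. Take the first $(w+1)\Lambda$ primes that exceed $Kr^2$ and differ from $p$. We assign one to each $t\in[\Lambda]$ and one to each class, and prescribe the weights modulo each prime. Residues that are not mentioned are zero.

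\emph{The prime for $t\in[\Lambda]$.} Set $\theta_i\equiv1$ on the $t$-th block of every group, and set all $\omega_j\equiv1$. Then every $u_j\equiv0$, and
\[\out(S)\equiv\sum_B\binom{|S\cap B|}{2},\]
where $B$ ranges over these blocks. The sum is at most $Kr^2$. Hence $S$ is proper if and only if all $\Lambda$ of these residues vanish.

\emph{The prime for a class.} For each term of the class, list its groups $j_1,\ldots,j_\ell$ in order of level, and set
\[\beta_{j_1}\equiv c_{j_1j_2}\equiv\cdots\equiv c_{j_{\ell-1}j_\ell}\equiv\omega_{j_\ell}\equiv1.\]
For a factor $|S\cap Q|$, set $\theta_i\equiv1$ on $Q$. For a factor $1-|S\cap\{i\}|$ on group $j$, set $a_j\equiv1$ and $\theta_i\equiv-1$. In both cases $a_j+e_1(S_j)$ is congruent to the factor.

If $S$ is proper, at most one selected weight in each group has a nonzero residue, so $e_2(S_j)\equiv0$. By induction, $v_{j_t}$ is congruent to the product of the first $t$ factors of the term. Thus $\out(S)$ is congruent to the sum of the terms in the class. This sum lies in $[0,K]$, so its residue determines it. Adding over the classes gives $E(S)$.

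Finally, let $P$ be the product of $p$ and all these primes. The Chinese remainder theorem gives weights in $[0,P)$ with the residues above and those required by Lemma~\ref{lem:guard}. To make the $\theta_i$ distinct, add $tP$ to the weight of the $t$-th item of each group. Then $W\le(g+1)P$, and every prime other than $p$ is polynomial in $Krw\Lambda$.
\end{proof}

\subsection{Preparing the Formula}
Fix $\gamma\in(0,1/3)$, and let $w=\lceil\log^2N\rceil$ and $\Delta=\lceil N^\gamma\log^3N\rceil$. The next lemma uses Schuler's width reduction~\cite{Sch05,DW06}.

\begin{lemma}\label{lem:prep}
Let $\phi$ have $N$ variables and $m\le N^{1+\gamma}$ clauses. In time $2^{O(N/\log N)}$ one can list pairs $(\psi,t)$ such that $\val(\phi)=\min(t+\val(\psi))$. Each $\psi$ is a formula on the same variables, its clauses have between $1$ and $w$ distinct variables, and each variable occurs in at most $\Delta$ clauses.
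\end{lemma}
\begin{proof}
Remove tautologies and repeated literals. While some clause has more than $w$ literals, choose $w$ of them and branch. In one branch, shorten the clause to these literals. In the other, fix all of them to false and simplify the formula, keeping any empty clauses.

Neither branch decreases the optimum, and the branch consistent with an optimal assignment preserves it. A path in the branching tree shortens at most $m$ clauses and fixes literals at most $N/w$ times. So there are at most $(m+N+1)^{N/w}=2^{O(N/\log N)}$ leaves.

At a leaf, at most $mw/\Delta=O(N/\log N)$ variables occur more than $\Delta$ times. Try all assignments to them. In each resulting formula, delete the empty clauses and let $t$ be their number. Fixed variables remain as variables with no occurrences.
\end{proof}

\subsection{The Reduction}
We now prove the first part of Theorem~\ref{thm:sparse}, in the form of an unconditional implication.

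\begin{theorem}\label{thm:reduction}
Let $k$ be admissible and let $\eps\in(0,1)$. Suppose Problem~\ref{prob:sparse} with $k=k(d)$ and $k+1$ rows can be solved in time $O^*\big(\binom dk^{1-\eps}\big)$. Then there is $\eps'>0$ such that, for every $\gamma\in(0,1/3)$, Max-SAT with $N^{1+\gamma}$ clauses can be solved in randomized time $2^{(1-\eps'+o(1))N}$. If $k=o(d)$, we may take $\eps'=\eps$.
\end{theorem}
\begin{proof}
It suffices to compute $\val(\psi)$ for a formula $\psi$ from Lemma~\ref{lem:prep}. Repeating each call to the regression algorithm $O(N)$ times makes the total error probability of all calls negligible.

\emph{Grouping the variables.} Each variable shares a clause with fewer than $R:=w\Delta$ others. Color the variables greedily with $R$ colors so that those in any clause have distinct colors. Let $h=\Theta(N^{1/3})$ be an integer, specified below. Divide each color class into sets $X_j$ of exactly $h$ variables, adding dummy variables to fill the last set. The number $K$ of sets satisfies
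\[N\le Kh\le N+Rh\le N+N/\log N.\]
Each $X_j$ will give a group $V_j$ whose level is its color. Each clause will give a term that indicates whether the clause is violated.

We will have $2\le r\le h$, $\log g=O(h)$, and at most $h$ blocks in a group. Thus Lemma~\ref{lem:pack} applies with $\Lambda=h\Delta$. The number $T$ in Corollary~\ref{cor:outputs} then satisfies
\begin{equation}\label{eq:junk}
\log T=\widetilde O\big(N^\gamma(N/h+hN^\gamma)\big)=\widetilde O\big(N^{2/3+\gamma}\big)=o(N),
\end{equation}
where $\widetilde O$ hides powers of $\log N$.

\emph{Calling the algorithm.} Suppose $d$ and $k=k(d)$ satisfy
\begin{equation}\label{eq:fit}
k\ge Kr\qquad\text{and}\qquad d-k\ge K(g-r).
\end{equation}
Extend $\mathcal S_\tau$ by $k-Kr$ new unknowns, each forced to equal $1$ by a new equation, and pad with zero columns. We get $k+1$ equations in $d$ unknowns with entries of $\mathrm{poly}(N)$ bits. They have a $k$-sparse solution if and only if $\mathcal S_\tau$ has a $Kr$-sparse one.

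Run the algorithm for every $\tau\in[0,T]$ with $\tau\equiv\bar\tau\pmod p$. By Corollary~\ref{cor:outputs}, this lists the outputs of all balanced sets. By Lemma~\ref{lem:pack}, we obtain the minimum of $E(S)$ over proper balanced sets. This takes $2^{o(N)}$ calls by \eqref{eq:junk}, and Lemma~\ref{lem:guard} takes time $2^{O(K)}=2^{o(N)}$.

It remains to choose the items. Let $\alpha=\lim k(d)/d$.

\emph{Case $\alpha=0$.} Put $s(d)=\lfloor\log(d/k(d))\rfloor$. Let $d$ be the least integer with $k(d)s(d)\ge N+N/\log N$, and write $k$ and $s$ for the values at $d$. Both functions tend to infinity and increase by at most $O(1)$ in one step, so $ks=(1+o(1))N$. Since $k=\Omega(\log^2d)=\Omega(s^2)$, we have $s=O(N^{1/3})$. In particular $d\le k2^{s+1}=2^{o(N)}$.

Set $r=\max\{2,\lceil N^{1/3}/s\rceil\}$ and $h=rs$. Split each $X_j$ into $r$ sets of $s$ variables. Each of these sets gives a block whose items are its $2^s$ assignments, so $g=r2^s$. A proper balanced set contains exactly one item from every block, and so these sets correspond to the assignments of all variables. For a literal, let $Q$ be the set of items that make it false. The product of the factors $|S\cap Q|$ over a clause is the required term.

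We have $Kr=Kh/s\le k$ and $d-k\ge k(2^s-1)\ge K(g-r)$, so \eqref{eq:fit} holds. Moreover,
\[\binom dk\le(ed/k)^k\le2^{k(s+3)}=2^{(1+o(1))N}.\]
We therefore compute $\val(\psi)$ in time $2^{(1-\eps+o(1))N}$.

\emph{Case $\alpha>0$.} Set $g=h=\lceil N^{1/3}\rceil$ and $r=k(h)$, so that $r/h\to\alpha$. The items are the variables themselves, and the blocks are singletons. Draw a uniformly random assignment $\xi$, and let $S$ stand for $\xi$ with the variables in $S$ flipped. The indicator that a literal on variable $i$ is false is either $|S\cap\{i\}|$ or $1-|S\cap\{i\}|$. So each clause again gives a term.

The least $d$ satisfying \eqref{eq:fit} is $(1+o(1))N$. Hence $\binom dk=2^{(H(\alpha)+o(1))N}$, where $H$ is the binary entropy. A fixed optimal assignment is represented by a balanced set with probability
\[\binom hr^K2^{-Kh}=2^{-(1-H(\alpha)+o(1))N}.\]
Repeat the procedure for $N$ times the reciprocal of this many choices of $\xi$, and return the smallest value found. It equals $\val(\psi)$ except with probability $e^{-N}$. The total time is $2^{(1-\eps H(\alpha)+o(1))N}$.
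\end{proof}

\begin{remark}
If Max-SAT needs time $2^{N-o(N)}$ for every fixed $\gamma>0$, then the proof also covers $k=\lceil\log^\delta d\rceil$ for each $\delta\in(0,2)$. In that case $s=\Theta(N^{1/(1+\delta)})$, and we take $r=2$ and $h=2s$. For small enough $\gamma$ we still have $Rh\le N/\log N$ and $\log T=o(N)$.
\end{remark}

\subsection{Hardness with Additive Error}
\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
The first statement follows from Theorem~\ref{thm:reduction}. For the second, take an instance $(A,b)$ with $k+1$ rows and $b\neq0$. Let $B\ge1$ be an integer bound on the norms of the columns of $A$. Define
\[\Pi=\|b\|_2^2I-bb^T,\qquad A'=\begin{pmatrix}10B^k\,\Pi A\\ b^TA\end{pmatrix},\qquad b'=\begin{pmatrix}0\\ \|b\|_2^2\end{pmatrix}.\]
If $Ax=b$, then $A'x=b'$.

Suppose instead that no $k$ columns span $b$. The squared distance from $b$ to the span of at most $k$ independent columns is a ratio of positive integer Gram determinants. The denominator is at most $B^{2k}$, so the distance is at least $B^{-k}$.

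Let $x$ be $k$-sparse and let $t=b^TAx$. If $t\ne0$, then
\[\Pi Ax/t=A\big(\|b\|_2^2\,x/t\big)-b.\]
Thus $\|\Pi Ax\|_2\ge B^{-k}|t|$, which also holds for $t=0$. It follows that
\[\|A'x-b'\|_2^2\ge100t^2+(t-\|b'\|_2)^2\ge\frac{100}{101}\|b'\|_2^2>(0.99\|b'\|_2)^2.\qedhere\]
\end{proof}

\section{Fine-Grained Hardness for Robust Regression}\label{sec:robust}
The exact statement follows by reversing the reduction from robust to sparse regression in~\cite{PSZ22}. That reduction does not preserve our additive gap, so the second statement needs a separate construction.

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $(X,c)$ be an instance of Problem~\ref{prob:sparse} with $n$ columns. If $Xb=c$ has no solution at all, the answer is no. Otherwise compute a rational solution $b$ and a rational matrix $A$ whose columns span $\ker X$. As $x$ varies, $b-Ax$ ranges over all solutions of $Xy=c$. Hence one of them is $k$-sparse if and only if $\|Ax-b\|_0\le k$ for some $x$. Clearing denominators gives an equivalent instance of Problem~\ref{prob:robust} with $n$ rows and the same $k$. This proves the first statement.

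Now let $k(n)=o(\sqrt n)$. The function $d\mapsto k(2d)$ is admissible. Take a gap instance $(X,c)$ from Theorem~\ref{thm:sparse} with $d$ columns, sparsity $k=k(2d)$ and $k+2$ rows. Let $L=100k$, and let $W\ge100\sqrt L\,\|X\|_F$ be a positive integer of polynomial length.

Form $(A,b)$ from the $d$ equations $Wx_i=0$ and $L$ copies of the system $Xx=c$. For large $d$ this gives at most $2d$ rows, and we add zero rows to reach $n=2d$. We have $\|b\|_2=\sqrt L\,\|c\|_2$. Also $\binom{2d}k=\binom dk^{1+o(1)}$, so doubling the size does not affect the exponent.

In the YES case, ignoring the equations $Wx_i=0$ on the support of a sparse solution gives residual zero.

In the NO case, suppose some $x$ has residual norm below $0.97\|b\|_2$ after $k$ rows are ignored. Write $x=x'+x''$, where $x'$ consists of the coordinates whose equations $Wx_i=0$ are ignored. Then $x'$ is $k$-sparse and $W\|x''\|_2\le\|b\|_2$. Consequently $\|Xx''\|_2\le0.01\|c\|_2$, and so $\|Xx-c\|_2\ge0.98\|c\|_2$. At least $L-k$ copies of the system have no ignored row. The residual norm is therefore at least
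\[0.98\sqrt{L-k}\,\|c\|_2=0.98\sqrt{0.99}\,\|b\|_2>0.97\|b\|_2,\]
a contradiction.
\end{proof}

\section{Sparse PCA}
\begin{proof}[Proof of Theorem~\ref{thm:pca}]
The function $d\mapsto k(d+1)-1$ is admissible. Take a gap instance $(A,b)$ from Theorem~\ref{thm:sparse} with $d=n-1$ columns and sparsity $k-1$, where $k=k(n)$. Let $B=[\,A\mid b\,]$, and define
\[G=2B^TB-\mathrm{diag}(0,\ldots,0,1),\qquad\mu=2\|B\|_F^2,\qquad\Sigma=\mu I-G.\]
Then $\Sigma$ is positive semidefinite. A unit vector $v$ satisfies $v^T\Sigma v>\mu$ exactly when $v^TGv<0$. For $v=(x,t)$ we have
\[v^TGv=2\|Ax+tb\|_2^2-t^2.\]

In the YES case, a sparse solution $x$ gives the $k$-sparse vector $(x,-1)$, on which this form equals $-1$. We then normalize it.

In the NO case, let $v=(x,t)$ be $k$-sparse. If $t=0$, the form is nonnegative. If $t\ne0$, then $x$ is $(k-1)$-sparse, so $\|Ax+tb\|_2\ge0.99|t|\,\|b\|_2$. Since $b$ is a nonzero integer vector, this is at least $0.99|t|$, and the form is positive.
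\end{proof}

\end{document}
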